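# Tight Lower Bounds for Stochastic Non-Convex Optimization with Sample Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saad, Lee and Orabona (2025) proved that stochastic optimization under the Restricted Secant Inequality (RSI) or Quasar-Convexity (QC) is harder than its convex counterpart, by the condition number $\kappa$ or by a power of $1/\tau$, where $\tau$ is the quasar parameter. Their oracle discards each sample after one query. We determine how much of these penalties remains when $n$ smooth sample losses may be reused in $T$ adaptive queries. For RSI and error-bound objectives, in every dimension $d$ and for $n$ beyond a burn-in, the minimax error is, up to universal constants,
$$\frac{\sigma^2}{\mu n}\Big(1+\kappa\min\{1,\sqrt{d/n}\}+\kappa\,T^{-2/d}\Big).$$
Thus neither variance reduction nor multiple passes improve the RSI rate of one-pass SGD once $d\ge\log T$. The strongly convex rate is statistically attainable when $n\ge\kappa^2d$, but reaching it takes $\Theta(\kappa)^{d/2}$ queries. We find the corresponding trade-offs for QC objectives. Under quadratic growth they include a jump by a factor $\tau^{-2}$ at $n\asymp\kappa^2d$. Finally, under the Exponential Time Hypothesis, the factor $\kappa$ persists for polynomial-time learners that are given the source code of the losses.

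## 1 Overview and Main Contributions

Many non-convex objectives can be minimized by gradient methods because they satisfy an inequality comparing each point with the minimizer. We study such objectives in the statistical form
$$\min_{x\in\mathbb R^d}\ f(x):=\mathbb E[F(x;\xi)].\tag{1}$$
Every sample loss $F(\cdot;\xi)$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz, and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$. We assume that $f$ has a unique minimizer $x^*$, with $\|x^*\|\le D$, and write $\Delta(x)=f(x)-f(x^*)$.

Let $\tau\in(0,1]$, $0<\mu\le L$ and $\kappa=L/\mu$. Besides QC and RSI, we consider Quadratic Growth (QG), the Error Bound (EB) and the Polyak–Łojasiewicz (PL) condition. Each is required for all $x$:
$$\begin{aligned}
(\tau\text{-QC}):&\quad \langle\nabla f(x),x-x^*\rangle\ge\tau\Delta(x),\\
(\mu\text{-QG}):&\quad \Delta(x)\ge\tfrac\mu2\|x-x^*\|^2,\\
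(\mu\text{-RSI}):&\quad \langle\nabla f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2,\\
(\mu\text{-EB}):&\quad \|\nabla f(x)\|\ge\mu\|x-x^*\|,\\
(\mu\text{-PL}):&\quad \|\nabla f(x)\|^2\ge2\mu\Delta(x).
\end{aligned}$$

With $n$ samples, Stochastic Gradient Descent (SGD) has error of order $\kappa\sigma^2/(\mu n)$ under RSI, $\sigma^2/(\mu\tau^2n)$ under QC and QG, and $D\sigma/(\tau\sqrt n)$ under QC. These rates exceed the convex ones by $\kappa$, $\tau^{-2}$ and $\tau^{-1}$. Saad et al. (2025) showed that all three are optimal up to logarithms, already in dimension logarithmic in $\kappa$ or $1/\tau$.

Their lower bounds allow one gradient per sample, so they do not cover variance reduction, multiple passes or empirical risk minimization. The restriction matters. Their RSI family consists of $O(\kappa^2)$ functions observed with additive noise. Subtracting two gradients of the same sample cancels this noise, and one such pair near each candidate minimizer identifies the objective exactly. The penalties could therefore reflect a shortage of data, a shortage of computation, or only the rule that samples are used once.

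We separate these possibilities by counting samples $n$ and queries $T$ independently. Two quantities govern the answer, one statistical and one computational:
$$\theta_{\rm s}:=\min\{1,\sqrt{d/n}\},\qquad \theta_{\rm q}:=T^{-2/d}.$$

**Hiding a Well Behind a Tilt.** Exact gradients of an RSI function point away from its minimizer, so a narrow well at the minimizer is easy to find. Suppose, however, that outside the well the function equals $\frac\mu2\|x\|^2-\mu\langle x^*,x\rangle$. There, $x^*$ appears only through a linear tilt. Differences of gradients cancel the tilt together with the noise, and $n$ samples determine it only to accuracy $\sigma/\sqrt n$. The learner must then search a ball of radius $\sigma/(\mu\sqrt n)$ with almost no guidance. We can make the well too narrow to be hit by $T$ queries, which gives $\theta_{\rm q}$. We can also surround it with random decoys, which gives $\theta_{\rm s}$.

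**Main Results.** The statements below concern the optimal error at constant success probability, for $T\ge n$ and $n$ beyond an explicit burn-in that does not depend on $d$ or $T$.

**Theorem 1.1 (Informal).** *For RSI and for EB, in every dimension, the optimal error is*
$$\Theta\Big(\frac{\sigma^2}{\mu n}\,(1+\kappa\theta_{\rm s}+\kappa\theta_{\rm q})\Big).$$

For large $\kappa$, the full penalty therefore survives sample reuse exactly when $d\gtrsim\min\{\log T,n\}$. When $\log T\le d\le n/\kappa^2$, it is purely computational: the data support the strongly convex rate, but every $T$-query algorithm loses a factor of order $\kappa$.

**Theorem 1.2 (Informal).** *For QC with QG and $d\ge\log(2\kappa/\tau)$, the optimal error is of order $\sigma^2/(\mu n)$ times*
$$\begin{cases}\tau^{-2}&\text{if }\kappa\theta_{\rm s}\ge C,\\ (1+\theta_{\rm q}/\tau)^2&\text{if }\kappa\theta_{\rm s}\le c\text{ and }\kappa\theta_{\rm q}\ge C,\\ 1&\text{if }\kappa\theta_{\rm s}\le c\text{ and }\kappa\theta_{\rm q}\le c.\end{cases}$$

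Here the statistical transition is abrupt. For large $\kappa$ and $d$ and unlimited computation, the whole factor $\tau^{-2}$ disappears within a constant-factor window of $n$ around $\kappa^2d$.

**Theorem 1.3 (Informal).** *For QC with additive noise, the optimal error is $\frac{D\sigma}{\sqrt n}(1+\theta_{\rm q}/\tau)$, up to constants and a logarithm raised to the power $2/d$. For general smooth samples with $LD\ge\sigma$ and unlimited computation, it is $\Theta\big(\frac{D\sigma}{\sqrt n}\min\{\sqrt d,1/\tau\}\big)$.*

The computational obstacle also exists outside the oracle model.

**Theorem 1.4 (Informal).** *Under the randomized Exponential Time Hypothesis, every polynomial-time learner has error $\Omega(\kappa\sigma^2/(\mu n))$ on some RSI instances, even when it is given programs for the sample losses.*

**Paper outline.** Section 2 discusses earlier work. Section 3 states the lower bounds and gives the construction behind them. Section 4 states the matching upper bounds. The appendices contain the remaining proofs.

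## 2 Related Work and Oracle Comparisons

Karimi et al. (2016) compare the RSI, EB, PL and QG conditions. Hinder et al. (2020) study QC with exact gradients, and Jin (2020) analyzes SGD for it. The closest work is Saad et al. (2025), from which we take the radial shape of the well and the packing of candidate minimizers. For PL functions with a bounded-variance oracle, Masiha et al. (2026) and Ou and Wang (2026) showed that a factor $\kappa$ is necessary in high dimension. The latter also remove it, up to logarithms, when $d\le3$.

Repeated access to a sample has been studied for other goals. Arjevani et al. (2023) prove lower bounds for stationary points that allow multi-point queries, in polynomially large dimension. Foster et al. (2019) separate sample complexity from oracle complexity for making the gradient of a convex function small. For strongly convex problems, a single variance-reduced pass already competes with the empirical minimizer (Frostig et al., 2015). Theorem 1.1 shows that under RSI, no method with subexponentially many queries attains the statistical optimum.

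Hiding a bump to obtain the rate $T^{-2/d}$ for general smooth functions is classical (Nemirovski and Yudin, 1983; see also Ma et al., 2019). Superpolynomial lower bounds are also known for benign functions observed through adversarial perturbations (Singer and Vondrák, 2015; Jin et al., 2018). In our query lower bound, the objective satisfies RSI or QC exactly, and the only perturbation is a centered Gaussian linear term.

Our algorithms use several known tools:

- recursive variance reduction (Nguyen et al., 2017; Fang et al., 2018);
- multilevel Monte Carlo (Heinrich, 2001), a relative of which is the tree of line integrals in Ou and Wang (2026);
- median elimination (Even-Dar et al., 2006);
- the parametrization of Minty (1962);
- cutting planes, which Lee and Valiant (2016) applied to star-convex functions.

**Oracles Comparison.** Table 1 summarizes the effect of sample reuse. It removes the PL penalty in every dimension, which is essentially known (Li et al., 2021; Fatkhullin et al., 2022) and follows from Lemma C.1. To our knowledge, the other entries of the last column are new.

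| Class | Convex rate | Penalty, one query per sample | Penalty, sample reuse |
|---|---|---|---|
| PL | $\sigma^2/(\mu n)$ | $\kappa$ | $1$ |
| RSI | $\sigma^2/(\mu n)$ | $\kappa$ | $1+\kappa\theta_{\rm s}+\kappa\theta_{\rm q}$ |
| EB | $\sigma^2/(\mu n)$ | between $\kappa$ and $\kappa^3$ | $1+\kappa\theta_{\rm s}+\kappa\theta_{\rm q}$ |
| QC and QG | $\sigma^2/(\mu n)$ | $\tau^{-2}$ | $\tau^{-2}$, $(1+\theta_{\rm q}/\tau)^2$ or $1$ |
| QC, additive noise | $D\sigma/\sqrt n$ | $\tau^{-1}$ | $1+\theta_{\rm q}/\tau$, up to $\log^{2/d}$ |

*Table 1. The third column holds in high dimension and up to logarithms. Its PL entry is from Masiha et al. (2026), and the others are as given by Saad et al. (2025).*

## 3 Lower Bounds

We first define the oracle and the error criterion.

**Definition 3.1.** An *instance* is a problem (1) satisfying the assumptions of Section 1, with $\nabla f=\mathbb E\nabla F$. Its noise is *additive* if $F(x;\xi)=f(x)+\langle\xi,x\rangle$. Independent samples $\xi_1,\dots,\xi_n$ are drawn and kept hidden. An *$(n,T)$-algorithm* knows the class parameters, may be randomized, and makes at most $T$ adaptive queries $(x,i)$. Each query returns $F(x;\xi_i)$ and $\nabla F(x;\xi_i)$. The algorithm then outputs any point $\hat x$. For $T=\infty$, it receives the $n$ functions $F(\cdot;\xi_i)$ in full, and we set $\theta_{\rm q}=0$.

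For a class $\mathcal F$ of instances, let
$$\epsilon^*_{n,T}(\mathcal F):=\inf\big\{\epsilon:\ \text{some }(n,T)\text{-algorithm has }\mathbb P(\Delta(\hat x)>\epsilon)\le\tfrac14\text{ on every instance in }\mathcal F\big\}.$$
By Markov's inequality, the minimax expected error is at least $\epsilon^*_{n,T}/4$. Our lower bounds therefore also hold in expectation.

Throughout, $\delta:=\sigma/\sqrt n$, and $B(x,r)$ is the closed Euclidean ball. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\mathrm{QC}_{\rm add}$ for the QC instances with additive noise. The next three theorems hold for all $d\ge1$ and $1\le T\le\infty$.

**Theorem 3.2.** *If $n\ge\kappa^2$ and $D\ge\delta/\mu$, then*
$$\epsilon^*_{n,T}(\mathrm{EB})\ge\epsilon^*_{n,T}(\mathrm{RSI})\ge c\,\frac{\sigma^2}{\mu n}(1+\kappa\theta_{\rm s}+\kappa\theta_{\rm q}).$$

**Theorem 3.3.** *If $n\ge\kappa^2/\tau^2$ and $D\ge\delta/(\tau\mu)$, then*
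$$\epsilon^*_{n,T}(\mathrm{QC}\cap\mathrm{QG})\ge c\,\frac{\sigma^2}{\mu n}\cdot\begin{cases}1&\text{always},\\ \tau^{-2}&\text{if }\kappa\theta_{\rm s}\ge C,\\ \theta_{\rm q}^2\,\tau^{-2}&\text{if }\kappa\theta_{\rm q}\ge C.\end{cases}$$

**Theorem 3.4.** *(a) If $LD\ge\delta/\tau$, then $\epsilon^*_{n,T}(\mathrm{QC}_{\rm add})\ge c\,\delta D\,(1+\theta_{\rm q}/\tau)$.*

*(b) If $LD\ge\sigma$ and $n\ge\tau^{-2}$, then $\epsilon^*_{n,\infty}(\mathrm{QC})\ge c\,\delta D\min\{\sqrt d,1/\tau\}$.*

A *white-box learner* is a randomized Turing machine that outputs a rational point. Its input consists of the class parameters and, for each sample, a polynomial-time program evaluating $F(\cdot;\xi_i)$ and its gradient exactly at rational points.

**Theorem 3.5.** *Assume the randomized Exponential Time Hypothesis. There is $c_0>0$ such that the following holds for all positive integer-valued polynomials $\kappa=\kappa(d)$ and $n=n(d)$. No polynomial-time white-box learner achieves $\Delta(\hat x)\le c_0\,\kappa\sigma^2/(\mu n)$ with probability $3/4$ on all RSI instances with additive noise and $D=\delta/\mu$.*

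For example, take $\kappa=d$ and $n=d^5$. For large $d$, Theorem 4.1 below gives error $O(\sigma^2/(\mu n))$ with unlimited computation, so polynomial-time learners lose a factor of order $d$.

We now give the construction and prove Theorem 3.2. Theorems 3.3 and 3.4 use the same construction with other parameters (Appendix A). Theorem 3.5 is proved in Appendix B.

**Functions Construction.** Fix $\lambda,R>0$ and $A,b\ge0$ such that
$$\lambda R\le\delta/2,\qquad R\le D,\qquad \lambda+b+A\le L.\tag{2}$$
For $\rho\in(0,1]$, put $r=\rho R/80$. Let $z_1,\dots,z_m$ be a maximal subset of $B(0,R)$ with pairwise distances greater than $4r$. The balls $B_k:=B(z_k,2r)$ are disjoint. The balls $B(z_k,4r)$ cover $B(0,R)$, so $m\ge(20/\rho)^d$.

Define a wall $G(x)=\frac b2(\|x\|-2R)_+^2$ and a well $W(x)=w(\|x\|)$, where
$$w(t)=\begin{cases}t^2/2-r^2,&t\le r,\\ -(2r-t)^2/2,&r\le t\le2r,\\ 0,&t\ge2r.\end{cases}$$
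For $\xi=(\zeta,s)\in\mathbb R^d\times[-1,1]^m$, set
$$F(x;\xi)=\frac\lambda2\|x\|^2-\langle\zeta,x\rangle+G(x)+A\sum_{j=1}^ms_jW(x-z_j).\tag{3}$$

The wall is convex and $b$-smooth. The well is $C^1$ with $\|\nabla W\|\le r$. Off two spheres, its Hessian eigenvalues $w''(t)$ and $w'(t)/t$ lie in $[-1,1]$. The wells in (3) have disjoint supports, so their weighted sum is $1$-smooth. Hence every $F(\cdot;\xi)$ is $L$-smooth.

**Oracle Construction.** In instance $k\in\{1,\dots,m\}$, let $\zeta\sim\mathcal N(\lambda z_k,\frac{\sigma^2}{2d}I)$. The vector $s$ is independent of $\zeta$ and is chosen in one of two ways.

- **(Q) A narrow well.** Here $T<\infty$ and $\rho=T^{-1/d}$. Set $s_k=1$ and $s_j=0$ for $j\ne k$. Put $a=A$.
- **(S) Random decoys.** Here $\rho=1$, $AR\le\sigma$ and $\beta\in[0,\theta_{\rm s}]$. The $s_j$ are independent signs, with $\mathbb Es_k=\beta$ and $\mathbb Es_j=0$ for $j\ne k$. Put $a=\beta A$.

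In (Q), the noise is additive and Gaussian, with variance $\sigma^2/2$. In (S), at most one well is active at any point, so the variance is at most $\sigma^2/2+A^2r^2\le\sigma^2$.

In both versions, the objective $f_k$ has the unique minimizer $z_k$. Writing $t=\|x-z_k\|$, we have
$$\Delta_k(x)=\frac\lambda2t^2+G(x)+a\,(w(t)+r^2),\qquad \langle\nabla f_k(x),x-z_k\rangle\ge\lambda t^2+G(x).\tag{4}$$
The inequality uses $w'\ge0$, the convexity of $G$, and $G(z_k)=0$.

**Change of Measure.** The next proposition plays the role of the divergence decomposition of Saad et al. (2025). It compares the laws of the samples themselves, so it applies however often they are queried.

**Proposition 3.6.** *In either version, for every $(n,T)$-algorithm there is an instance $k$ on which $\Delta_k(\hat x)>(2\lambda+a)r^2$ with probability at least $1/2$.*

*Proof.* By (4), $\Delta_k>(2\lambda+a)r^2$ outside $B_k$. It suffices to bound the average over $k$ of the probability that $\hat x\in B_k$ in instance $k$ by $1/2$.

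Suppose that laws $\mathbb P_k$ and $\mathbb Q$ satisfy $\mathbb E_{\mathbb Q}(d\mathbb P_k/d\mathbb Q)^2\le M$, and that events $E_k$ satisfy $\sum_k\mathbf 1_{E_k}\le N$. The Cauchy–Schwarz and Jensen inequalities give
$$\frac1m\sum_k\mathbb P_k(E_k)\le\frac1m\sum_k\sqrt{M\,\mathbb Q(E_k)}\le\sqrt{MN/m}.\tag{5}$$
In both versions, the vectors $\zeta_i$ are centered under $\mathbb Q$ and have the same covariance as before. Together they contribute to $M$ the factor
$$\exp\big(2nd\lambda^2\|z_k\|^2/\sigma^2\big)\le e^{d/2}.$$

*Version (S).* Let $\mathbb P_k$ be the law of all samples and of the algorithm's seed. Under $\mathbb Q$, let all signs be unbiased. The signs contribute $(1+\beta^2)^n\le e^d$ to $M$. The events $E_k=\{\hat x\in B_k\}$ are disjoint, so (5) is at most $(e^{3/2}/20)^{d/2}<1/2$. This argument allows $T=\infty$.

*Version (Q).* Let $\mathbb P_k$ be the law of $\zeta_1,\dots,\zeta_n$ and the seed. With these same variables, run the algorithm on the losses (3) with the well deleted. Let $E_k$ be the event that a query or the output of this auxiliary run lies in $B_k$.

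The auxiliary run does not depend on $k$, so $\sum_k\mathbf 1_{E_k}\le T+1$. Outside $E_k$, induction over the queries shows that the real run on instance $k$ coincides with the auxiliary run. In particular, $\hat x\notin B_k$. Since $m\ge20^dT$, (5) is at most $\sqrt2\,(e^{1/2}/20)^{d/2}<1/2$. ∎

The proof for (Q) uses only that the oracle is local. Access to higher derivatives would not help.

**Proof of Theorem 3.2.** Take $\lambda=\mu$, $b=0$, $A=L-\mu$ and $R=\delta/(2\mu)$. Then (2) holds, and $AR\le\kappa\sigma/(2\sqrt n)\le\sigma$. By (4), each $f_k$ is $\mu$-RSI, and hence $\mu$-EB by Cauchy–Schwarz.

Version (S) with $\beta=\theta_{\rm s}$ gives the lower bound $(\mu+L\theta_{\rm s})R^2/6400$. Version (Q) gives $L\theta_{\rm q}R^2/6400$. The larger of these is at least their average, which proves the claim. ∎

## 4 Upper Bounds

We now show that these lower bounds cannot be raised. Let $\ell:=\log(e+LD/\delta)$, and assume $n\le T\le\infty$. The algorithms in Theorems 4.1 and 4.2 use gradients only.

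**Theorem 4.1.** *If $n\ge C\kappa^4\ell$, then for every $d\ge1$,*
$$\epsilon^*_{n,T}(\mathrm{RSI})\le\epsilon^*_{n,T}(\mathrm{EB})\le C\,\frac{\sigma^2}{\mu n}(1+\kappa\theta_{\rm s}+\kappa\theta_{\rm q}).$$

Variance reduction first locates $x^*$ within distance $O(\delta/\mu)$. We then minimize the empirical risk over a net of this ball. Matching $T^{-2/d}$ in fixed dimension leaves only $O(1)$ queries per net point, whereas one evaluation of the empirical risk costs order $n$. We meet this budget by sharing estimates between nearby points and discarding poor points in rounds (Appendix D).

**Theorem 4.2.** *If $n\ge C\kappa^2\tau^{-7}\ell$ and $d\ge\log(2\kappa/\tau)$, then*
$$\epsilon^*_{n,T}(\mathrm{QC}\cap\mathrm{QG})\le C\,\frac{\sigma^2}{\mu n}\cdot\begin{cases}\tau^{-2}&\text{always},\\ (1+\theta_{\rm q}/\tau)^2&\text{if }\kappa\theta_{\rm s}\le c,\\ 1&\text{if }\kappa\theta_{\rm s}\le c\text{ and }\kappa\theta_{\rm q}\le c.\end{cases}$$

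**Theorem 4.3.** *Suppose that $n$ is large enough that $\delta/\tau\le LD\le\tau\sigma\sqrt n/2$. Then*

*(a) $\epsilon^*_{n,T}(\mathrm{QC}_{\rm add})\le C\,\delta D\,\big(1+\tau^{-1}\min\{1,(\ell/T)^{2/d}\}\big)$;*

*(b) $\epsilon^*_{n,\infty}(\mathrm{QC})\le C\,\delta D\min\{\sqrt d,1/\tau\}$.*

For QC objectives, searching over locations is not enough, because its error is proportional to $L$. There are two unknown vectors: the minimizer $x^*$ and the tilt $v$ left by sampling. Guessing either one to relative accuracy $\rho$ improves the usual gradient bound by a factor $\rho$. The next lemma shows that guessing the single combination $x^*+v/\lambda$ improves it by $\rho^2$.

**Lemma 4.4.** *Let $f$ be $\tau$-QC, $v\in\mathbb R^d$ and $\lambda>0$. Put $p^*=x^*+v/\lambda$ and $u_p(x)=\nabla f(x)+v+\lambda(x-p)$. For all $x$ and $p$,*
$$\tau\Delta(x)\le\langle u_p(x),x-x^*\rangle+\frac\lambda4\|p-p^*\|^2.$$

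*Proof.* We have $u_p(x)=\nabla f(x)+\lambda(x-x^*)+\lambda(p^*-p)$. With $t=\|x-x^*\|$, the inner product is at least $\tau\Delta(x)+\lambda t^2-\lambda t\|p-p^*\|$. Minimizing the last two terms over $t$ gives the claim. ∎

Our algorithms follow the field $u_p$ for every $p$ in a net and select the best point visited (Appendices E and F).

## 5 Conclusion

The lower bounds of Saad et al. (2025) extend to arbitrary sample reuse, without logarithmic losses, once the dimension is at least logarithmic in the number of queries. With more queries, the penalties decay as powers of $T^{-2/d}$ until they reach a statistical floor. For RSI and EB, we determined this trade-off up to universal constants in every dimension.

Some questions remain. Our upper bounds hold with constant probability, and we have not optimized their burn-in. For QC with QG, we locate the transitions only up to constants and do not settle dimensions below $\log(2\kappa/\tau)$. For QC with non-additive noise, the exact dependence on a finite $T$ is open.

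## A Complete Proofs of Theorems 3.3 and 3.4

**Lemma A.1.** *In the construction of Section 3:*

*(i) if $\tau a\le\lambda$, then $f_k$ is $\tau$-QC;*

*(ii) if $b=4\mu$ and $ar^2\ge36\mu R^2$, then $f_k$ is $\mu$-QG.*

*Proof.* Write $t=\|x-z_k\|$. The definition of $w$ gives $\frac12\min\{t,r\}^2\le w(t)+r^2\le\frac12t^2$.

(i) By (4),
$$\tau\Delta_k(x)\le\tfrac12(\tau\lambda+\tau a)t^2+G(x)\le\lambda t^2+G(x)\le\langle\nabla f_k(x),x-z_k\rangle.$$

(ii) If $t\le6R$, then $\min\{t,r\}\ge tr/(6R)$, so $a(w(t)+r^2)\ge\mu t^2/2$. If $t\ge6R$, then $\|x\|-2R\ge t-3R\ge t/2$, so $G(x)\ge\mu t^2/2$. ∎

**Proof of Theorem 3.3.** For the first bound, use (S) with $\lambda=\mu$, $A=b=0$ and $R=\delta/(2\mu)$. The objectives are quadratics with Hessian $\mu I$, so they belong to the class. Proposition 3.6 gives the bound $c\delta^2/\mu$.

For the other two bounds, set
$$a=480^2\mu/\rho^2,\qquad \lambda=\tau a,\qquad b=4\mu,\qquad R=\delta/(2\lambda).$$
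Then $ar^2=36\mu R^2$, so both parts of Lemma A.1 apply.

In version (S), take $\beta=\theta_{\rm s}$, so that $A=480^2\mu/\theta_{\rm s}$. In version (Q), $A=480^2\mu/\theta_{\rm q}$. In both cases $\lambda+b+A\le3A$. This is at most $L$ when $\kappa\theta_{\rm s}$, respectively $\kappa\theta_{\rm q}$, is at least $3\cdot480^2$. Moreover, $R\le\delta/(\tau\mu)\le D$ and $AR\le\kappa\delta/\tau\le\sigma$. Proposition 3.6 gives the lower bound
$$ar^2=36\mu R^2=\frac{9}{480^4}\cdot\frac{\rho^4\delta^2}{\tau^2\mu}.$$
Here $\rho^4=1$ in (S) and $\rho^4=\theta_{\rm q}^2$ in (Q). ∎

**Proof of Theorem 3.4.** Take $R=D$, $\lambda=\delta/(2D)$ and $b=0$.

(a) Use (Q) with $A=\lambda/\tau$. Then $\lambda+A\le\delta/(\tau D)\le L$, and Lemma A.1(i) applies. The resulting bound is $ar^2=c\,\delta D\theta_{\rm q}/\tau$. Version (S) with $A=0$ also has additive noise and gives $2\lambda r^2=c\,\delta D$.

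(b) Use (S) with $A=\sigma/(2D)$ and $\beta=\min\{\sqrt d,1/\tau\}/\sqrt n\le\theta_{\rm s}$. Then $AR\le\sigma$ and $\lambda+A\le\sigma/D\le L$. Since $a=\lambda\min\{\sqrt d,1/\tau\}$, Lemma A.1(i) applies, and $ar^2$ is the claimed bound. ∎

## B Proof of Theorem 3.5

The randomized Exponential Time Hypothesis states that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{sN})$. We use two known facts.

- Under this hypothesis, the same statement holds, for some $s>0$, for formulas promised to have at most one satisfying assignment (Calabro et al., 2008). Fix this $s$.
- There are an integer $k$, a rational $\gamma>0$, and codes $\mathrm{Enc}:\{0,1\}^N\to\{\pm1\}^{kN}$ that can be encoded, and decoded from $\gamma kN$ errors, in polynomial time (Justesen, 1972, with padding).

Choose a rational $\eta\in(0,1]$ with $e^{\eta k}\le2^{s/2}$, and set $c_0=\gamma\eta/64$. Suppose that a learner as in the theorem exists.

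**Functions Construction.** Let $\varphi$ be a formula with exactly one satisfying assignment $y^*$. Put $d=kN$, $z=\mathrm{Enc}(y^*)$, $\mu=1$ and $L=\kappa$. Define
$$V(x)=-\frac{(\gamma d-\|x\|^2)_+^2}{8\gamma d},\qquad F(x;\zeta)=\frac12\|x\|^2-\langle\zeta,x\rangle+(\kappa-1)V(x-z).$$
The function $V$ is $C^1$ and radially nondecreasing. Off one sphere, its Hessian eigenvalues lie in $[-1,1/2]$. Hence $F(\cdot;\zeta)$ is $\kappa$-smooth.

A program for $F(\cdot;\zeta)$ can be written from $\varphi$ and $\zeta$ alone. On input $x$, it decodes $\mathrm{sign}(x)$ to an assignment $y$. It includes the term $(\kappa-1)V(x-\mathrm{Enc}(y))$ exactly when $y$ satisfies $\varphi$. If $\|x-z\|^2<\gamma d$, then $\mathrm{sign}(x)$ differs from $z$ in fewer than $\gamma d$ coordinates, so $y=y^*$. Otherwise, the term and its gradient vanish whether or not it is included. The program is therefore correct.

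**Oracle Construction.** Let $M=\lceil\sqrt{n/\eta}\rceil$. Give $\zeta$ independent coordinates in $\{\pm M\}$ with $\mathbb E\zeta=z$, and set $\sigma^2=dM^2$. Then $d\le\delta^2\le4d/\eta$, so $\|z\|\le D$. The noise is additive, and the objective is $1$-RSI with minimizer $z$.

If $\|x-z\|^2\ge\gamma d$, then $\Delta(x)\ge\kappa\gamma d/8>c_0\kappa\delta^2$. Hence the sign of the learner's output decodes to $y^*$ with probability at least $3/4$.

**Change of Measure.** Now give the learner uniformly distributed vectors $\zeta_i\in\{\pm M\}^d$, which can be generated without knowing $y^*$. The second moment of the likelihood ratio is $(1+M^{-2})^{nd}\le e^{\eta d}$. By Cauchy–Schwarz, the output still decodes to $y^*$ with probability at least $\frac9{16}e^{-\eta d}\ge\frac9{16}2^{-sN/2}$.

Repeat this experiment $O(2^{sN/2})$ times, stopping each run at the learner's time bound. Accept if some decoded assignment satisfies $\varphi$. An unsatisfiable formula is never accepted. This decides the promise problem in time $2^{sN/2}\mathrm{poly}(N)$, a contradiction. ∎

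## C Technical Results

A ball of radius $R$ contains an $s$-net with at most $(3R/s)^d$ points, for $0<s\le R$. Except in Theorem 4.3(b), it suffices to prove the upper bounds for finite $T$, because a sufficiently large finite $T$ gives the claim for $T=\infty$.

The first lemma is a standard restarted analysis of SARAH and SPIDER.

**Lemma C.1.** *Let $f$ be $\nu$-PL, let $q=L/\nu\ge1$, and suppose $n\ge Cq^2\ell$. With at most $n/2$ samples and $n/2$ gradient queries, one can find $x_0$ such that $\|\nabla f(x_0)\|\le19\delta$ with probability at least $19/20$.*

*Proof.* Let $M=\lceil8q\rceil$ and $\eta=1/(2L)$. An epoch with batch size $N$ starts at $y_0$, with $g_0$ the average of $N$ fresh gradients there. It sets $y_{t+1}=y_t-\eta g_t$. It obtains $g_{t+1}$ by adding to $g_t$ the average of $\nabla F(y_{t+1};\xi)-\nabla F(y_t;\xi)$ over $M$ fresh samples.

The errors $e_t=g_t-\nabla f(y_t)$ form a martingale, so
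$$\mathbb E\|e_t\|^2\le\frac{\sigma^2}N+\frac1{4M}\sum_{s<t}\mathbb E\|g_s\|^2.$$
Smoothness gives
$$f(y_{t+1})\le f(y_t)-\frac\eta2\|\nabla f(y_t)\|^2-\frac\eta4\|g_t\|^2+\frac\eta2\|e_t\|^2.$$
Take expectations and sum over $t<M$. The terms in $\|g_t\|^2$ have a nonpositive total. The epoch returns a uniformly random $y'$ among $y_0,\dots,y_{M-1}$, which therefore satisfies
$$\mathbb E\|\nabla f(y')\|^2\le\frac{4L}M\,\mathbb E\Delta(y_0)+\frac{\sigma^2}N\le\frac14\mathbb E\|\nabla f(y_0)\|^2+\frac{\sigma^2}N.$$

Starting from $0$, run $J=\lceil\log_2(e+LD/\delta)\rceil$ epochs with batch sizes $N_j=\lceil2^{j-J}n/8\rceil$, for $j=1,\dots,J$. The result satisfies
$$\mathbb E\|\nabla f(x_0)\|^2\le4^{-J}L^2D^2+16\delta^2\le17\delta^2.$$
The cost is at most $n/4+J(1+2M^2)\le n/2$. Markov's inequality completes the proof. ∎

For the average $\hat f$ of $N$ independent sample losses and a fixed point $y$, define
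$$Z_y(x)=(\hat f-f)(x)-(\hat f-f)(y)-\langle\nabla(\hat f-f)(y),x-y\rangle.$$

**Lemma C.2.** *For $R>0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\sup_{x\in B(y,R)}|Z_y(x)|\le CLR^2\sqrt{\frac{d+\log(1/\alpha)}N}.$$

*Proof.* The first-order Taylor remainder of each sample loss at $y$ is $LR$-Lipschitz on the ball. By Hoeffding's lemma, $Z_y(x)-Z_y(x')$ is sub-Gaussian with parameter $\Lambda\|x-x'\|$, where $\Lambda=LR/\sqrt N$.

Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of such a process by
$$C\Lambda\Big(\int_0^R\sqrt{d\log(3R/s)}\,ds+uR\Big)$$
with probability at least $1-2e^{-u^2}$. The integral is at most $CR\sqrt d$, and $Z_y(y)=0$. ∎

## D Proof of Theorem 4.1

Let $\bar d=\max\{d,8\}$ and $V_0=\{0\}$. For $k\ge1$, let $V_k$ be a $2^{-k}$-net of the unit ball with $|V_k|\le(3\cdot2^k)^d$. Give each point of $V_k$ a parent in $V_{k-1}$ at distance at most $2^{1-k}$. A point of $V_K$ is then within $2^{1-k}$ of its ancestor in $V_k$.

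**Lemma D.1.** *Let $h$ be the average of finitely many $1$-smooth functions $h_i$, with $h(0)=0$ and $\nabla h(0)$ known. For $K\ge1$, one can find $\hat y\in V_K$ with*
$$\mathbb E\,h(\hat y)-\min_{V_K}h\le C4^{-K},$$
*using at most $24(3\cdot2^K)^{\bar d}$ evaluations of individual gradients $\nabla h_i$.*

*Proof.* **Estimation.** Let $y\in V_k$ have parent $y'$. A *probe* of this edge draws a uniform index $i$ and a uniform point $u$ of the segment $[y',y]$, and queries $\nabla h_i$ at $u$, $y$ and $y'$. For every descendant $x\in V_K$ of $y$, it yields
$$Y=\langle\nabla h_i(u)-\nabla h_i(y'),y-y'\rangle+\langle\nabla h_i(y)-\nabla h_i(y'),x-y\rangle.$$
We have $|Y|\le8\cdot4^{-k}$ and
$$\mathbb EY=\big[h(y)+\langle\nabla h(y),x-y\rangle\big]-\big[h(y')+\langle\nabla h(y'),x-y'\rangle\big].$$
Along the path from the root to $x$, these means telescope to $h(x)-\langle\nabla h(0),x\rangle$.

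**Elimination.** Start with $S_0=V_K$. In round $j\ge0$, consider the edges on the paths from the root to points of $S_j$. Probe each such edge of level $K-l$ independently $4^j32^l$ times. Average the probes on each edge, sum along each path, and add $\langle\nabla h(0),x\rangle$. This estimates $h(x)$ for each $x\in S_j$. Conditionally on the past, the error $e_j(x)$ is centered and satisfies
$$\mathbb E\,e_j(x)^2\le\sum_{l\ge0}\frac{64\cdot16^{\,l-K}}{4^j32^l}=128\cdot16^{-K}4^{-j}.$$
Keep the $\lceil2^{-12}|S_j|\rceil$ points with the smallest estimates, and stop when one point remains.

Let $x^\circ$ minimize $h$ on $S_j$. If $x^\circ$ is discarded, every survivor $x$ satisfies $h(x)-h(x^\circ)\le|e_j(x)|+|e_j(x^\circ)|$. Averaging over survivors gives
$$\min_{S_{j+1}}h-\min_{S_j}h\le|e_j(x^\circ)|+\frac{2^{12}}{|S_j|}\sum_{x\in S_j}|e_j(x)|.$$
This also holds when $x^\circ$ is kept. The right side has expectation at most $C4^{-K}2^{-j}$. Summing over $j$ proves the error bound.

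**Number of queries.** Put $P=(3\cdot2^K)^{\bar d}$. In every executed round, $|S_j|=\lceil2^{-12j}|S_0|\rceil\le2P\,2^{-12j}$. Also, $|V_{K-l}|\le P\,2^{-8l}$. Since $\min\{a,b\}\le a^{1/4}b^{3/4}$, at most $2P\,8^{-j}64^{-l}$ edges of level $K-l$ are probed in round $j$. The total number of queries is at most
$$3\sum_{j,l\ge0}2P\,8^{-j}64^{-l}\cdot4^j32^l=24P.\qquad∎$$

**Proof of Theorem 4.1.** Smoothness and EB give $\Delta(x)\le\frac L{2\mu^2}\|\nabla f(x)\|^2$, so Lemma C.1 applies with $q=\kappa^2$. On its success event, $x^*\in B(x_0,R)$ with $R=19\delta/\mu$.

Let $K$ be the largest integer with $24(3\cdot2^K)^{\bar d}\le T/4$. Maximality gives $2^{-K}\le11\,T^{-1/\bar d}$. We claim that with probability at least $3/4$ we can achieve
$$\Delta(\hat x)\le C\big(\delta R+LR^2\theta_{\rm s}+LR^2\,4^{-K}\big).\tag{6}$$
If $K\le0$ or $d\ge n$, it suffices to return $x_0$, since $\Delta(x_0)\le LR^2/2$.

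Otherwise, let $\hat f$ be the average of $N=\lfloor n/4\rfloor\ge n/5$ fresh losses. Compute $\nabla\hat f(x_0)$ with $N$ queries. Apply Lemma D.1 to
$$h_i(y)=\frac{F(x_0+Ry;\xi_i)-F(x_0;\xi_i)}{LR^2},$$
and return $\hat x=x_0+R\hat y$. In total, this uses at most $3n/4$ samples and $3n/4+T/4\le T$ queries.

The point $x'\in x_0+RV_K$ nearest to $x^*$ satisfies $\Delta(x')\le LR^24^{-K}/2$. With $v=\nabla(\hat f-f)(x_0)$, we have
$$\Delta(\hat x)\le\Delta(x')+\big[\hat f(\hat x)-\hat f(x')\big]+2R\|v\|+2\sup_{B(x_0,R)}|Z_{x_0}|.$$
Each of the following bounds fails with probability at most $1/20$:

- the bracket is at most $CLR^24^{-K}$, by Lemma D.1 and Markov's inequality;
- $\|v\|\le10\delta$, by Chebyshev's inequality;
- the supremum is at most $CLR^2\theta_{\rm s}$, by Lemma C.2.

This proves (6). For $d\ge8$, (6) is the claimed bound. For $d<8$, we have $L4^{-K}\le CLT^{-1/4}\le C\mu$, because $T\ge n\ge\kappa^4$. The claim follows in this case too. ∎

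## E Proof of Theorem 4.2

Write $\bar\epsilon=\delta^2/\mu$.

**Part 1: Localization.** QC and QG give $\tau\Delta\le\|\nabla f\|\sqrt{2\Delta/\mu}$, so $f$ is $(\tau^2\mu/4)$-PL. By Lemma C.1, with probability at least $19/20$,
$$\|\nabla f(x_0)\|\le19\delta\qquad\text{and}\qquad\Delta(x_0)\le\epsilon_0:=722\,\bar\epsilon/\tau^2.$$
This proves the first bound. From now on, assume $\kappa\theta_{\rm s}\le c$.

Set $\epsilon_j=2^{-j}\epsilon_0$ and $R_j=\sqrt{2\epsilon_j/\mu}$, so that $R_0=38\delta/(\tau\mu)$. By QG, $x^*\in\mathcal X:=B(x_0,R_0)$. Also set $J=\lceil2\log_2(2/\tau)\rceil$ and $\alpha=1/(40J)$.

Let $\hat f$ be the average of $\lfloor n/4\rfloor$ fresh losses. Compute $\hat g=\nabla\hat f(x_0)$, and write $v=\hat g-\nabla f(x_0)$. By Chebyshev's inequality, $\|v\|\le10\delta$ and $\|\nabla\hat f(x^*)\|\le10\delta$ both hold except with probability $2/20$.

**Part 2: Selecting from a list.** Apply Lemma C.2 at $y=x^*$ with the radii $R'=2^i\delta/\mu$, for $0\le i\le\lceil\log_2(76/\tau)\rceil$. The logarithmic cost of a union bound is at most $Cd$, since $d\ge\log(2/\tau)$. If $c$ is small enough, then except with probability $1/20$, we have $|Z_{x^*}|\le\mu R'^2/32$ on each ball $B(x^*,R')$. Consequently,
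$$|Z_{x^*}(x)|\le\frac\mu8\|x-x^*\|^2+\bar\epsilon\qquad\text{for all }x\in\mathcal X.$$
Using $10\delta t\le\mu t^2/8+200\bar\epsilon$ and QG, we obtain
$$\big|\hat f(x)-\hat f(x^*)-\Delta(x)\big|\le\tfrac12\Delta(x)+201\bar\epsilon\qquad\text{for all }x\in\mathcal X.\tag{7}$$

Let $S\subset\mathcal X$ be any finite list, possibly data-dependent. For $x\in S$, estimate $\hat f(x)-\hat f(x_0)$ by $\langle\hat g,x-x_0\rangle$ plus an average of independent terms
$$\langle\nabla F(u;\xi_i)-\nabla F(x_0;\xi_i),\,x-x_0\rangle,$$
where $i$ is uniform in the batch and $u$ is uniform on $[x_0,x]$. Given the batch and the list, this estimate is unbiased. Each term is bounded by $LR_0^2\le C\kappa\tau^{-2}\bar\epsilon$.

By Hoeffding's inequality, $C\kappa^2\tau^{-4}\log(|S|/\alpha)$ terms per point make all estimates accurate to $\bar\epsilon$, except with probability $\alpha$. By (7), the point $\hat x_S$ with the smallest estimate then satisfies
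$$\Delta(\hat x_S)\le3\min_S\Delta+808\,\bar\epsilon.\tag{8}$$

**Part 3: Building a list.** Fix $\rho\in[(12\kappa)^{-1/2},1]$. Stage $j$ starts from $x_j\in\mathcal X$ with $\Delta(x_j)\le\epsilon_j$, where $\epsilon_j\ge\bar\epsilon$. Put $\lambda=\delta/R_j\le\mu$. Both $x^*$ and $p^*=x^*+v/\lambda$ lie in $B(x_j,11R_j)$. Take a $\rho R_j$-net of this ball, with at most $(33/\rho)^d$ points.

Draw $M=\lceil C\kappa^2\tau^{-6}/\alpha\rceil$ fresh samples $\xi'_1,\dots,\xi'_M$, to be shared by all net points. For each net point $p$, start from its projection $y_1$ onto $\mathcal X$. Run projected gradient descent on $\mathcal X$ with directions
$$\tilde u_t=\hat g+\nabla F(y_t;\xi'_t)-\nabla F(x_0;\xi'_t)+\lambda(y_t-p).$$
These have conditional mean $u_p(y_t)$, as defined in Lemma 4.4. Their norm is at most $29\delta+LR_0+13\mu R_0\le\Lambda:=15LR_0$. Use the step size $2R_0/(\Lambda\sqrt M)$, and let $S$ consist of $y_1,\dots,y_M$ from all runs.

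Consider the net point $p$ nearest to $p^*$. It is determined before the new samples are drawn. Telescoping $\|y_t-x^*\|^2$ gives
$$\frac1M\sum_t\langle\tilde u_t,y_t-x^*\rangle\le\frac{2R_0\Lambda}{\sqrt M}.$$
Replacing $\tilde u_t$ by $u_p(y_t)$ changes the left side by a martingale average with second moment at most $(2R_0\Lambda)^2/M$. Hence, except with probability $\alpha$, some iterate satisfies
$$\langle u_p(y_t),y_t-x^*\rangle\le\frac{4R_0\Lambda}{\sqrt{\alpha M}}\le\tau\bar\epsilon.$$
Lemma 4.4 and the identity $\lambda R_j^2=\sqrt{2\bar\epsilon\epsilon_j}$ now give $\min_S\Delta\le\bar\epsilon+\frac{\rho^2}{2\tau}\sqrt{\bar\epsilon\epsilon_j}$.

The list also contains a starting point within $\rho R_j$ of $x^*$, so $\min_S\Delta\le\kappa\rho^2\epsilon_j$ by smoothness. Set $x_{j+1}=\hat x_S$. By (8),
$$\Delta(x_{j+1})\le3\min\Big\{\kappa\rho^2\epsilon_j,\ \frac{\rho^2}{2\tau}\sqrt{\bar\epsilon\epsilon_j}\Big\}+811\,\bar\epsilon.$$
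The right side is at most $\epsilon_{j+1}$ whenever
$$\epsilon_j\ge3244\,\bar\epsilon\qquad\text{and}\qquad\big(\kappa\rho^2\le\tfrac1{12}\ \text{ or }\ \epsilon_j\ge36\rho^4\bar\epsilon/\tau^2\big).\tag{9}$$
We run stages while (9) holds, and return the last point.

**Part 4: Resources and error.** There are at most $J$ stages, so the total failure probability is at most $4/20+2J\alpha=1/4$. The stages use $JM\le C\kappa^2\tau^{-7}\le n/4$ new samples.

Since $|S|\le M(33/\rho)^d$ and $\rho^2\ge1/(12\kappa)$, the stages use at most
$$C\,d\,(2\kappa/\tau)^C(33/\rho)^d\le(C_1/\rho)^d$$
queries. The constant $C_1$ is universal because $d\ge\log(2\kappa/\tau)$. Choose
$$\rho=\max\{4C_1T^{-1/d},\ (12\kappa)^{-1/2}\}.$$

If $\rho>1$, then $\theta_{\rm q}$ is bounded below by a universal constant, and returning $x_0$ proves the second bound. Otherwise, the total number of queries is at most $3n/4+T/4\le T$, and there are two cases.

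- If $\rho^2=1/(12\kappa)$, the final error is at most $3244\bar\epsilon$. This case occurs whenever $\kappa\theta_{\rm q}\le1/(192C_1^2)$.
- If $\rho^2=16C_1^2\theta_{\rm q}$, the failure of (9) bounds the final error by $C(1+\theta_{\rm q}/\tau)^2\bar\epsilon$. ∎

## F Proof of Theorem 4.3

**A baseline.** Run $n$ steps of SGD from $0$, projected onto $B(0,D)$, with step size $\eta=D/(\sigma\sqrt n)\le\tau/(2L)$. Telescoping, QC and $\|\nabla f\|^2\le2L\Delta$ give
$$\tau\sum_t\mathbb E\Delta(y_t)\le\frac{D^2}{2\eta}+\frac{\eta n\sigma^2}2+\eta L\sum_t\mathbb E\Delta(y_t).$$
A uniformly random iterate thus has expected error at most $2\delta D/\tau$. Its error is at most $8\delta D/\tau$ with probability at least $3/4$.

**Part (a).** Set $\rho=C_2(\ell/T)^{1/d}$ for a large universal constant $C_2$. If $\rho>1$, use the baseline.

Otherwise, query $\lceil n/2\rceil$ samples at the origin. The hypotheses imply $n\ge2$, so this takes at most $2T/3$ queries. Let $\hat g$ be the average gradient and $v=\hat g-\nabla f(0)$. With probability at least $7/9$, we have $\|v\|\le3\delta$; assume this holds. Because the noise is additive, one query now returns the value and gradient of
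$$g(x):=F(x;\xi_1)+\langle\hat g-\nabla F(0;\xi_1),x\rangle=f(x)+\langle v,x\rangle.$$

Put $\lambda=\delta/D$, so that $p^*=x^*+v/\lambda\in B(0,4D)$. Take a $4\rho D$-net of this ball, with at most $(3/\rho)^d$ points. For each net point $p$, run the center-of-gravity method from $\mathcal K_1=B(0,D)$. At step $t$, it queries the centroid $y_t$ of $\mathcal K_t$ and computes $u_p(y_t)=\nabla g(y_t)+\lambda(y_t-p)$. It stops if this vector is zero, and otherwise sets
$$\mathcal K_{t+1}=\{y\in\mathcal K_t:\langle u_p(y_t),y_t-y\rangle\ge0\}.$$
A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).

Let $\alpha=\tau\delta/(4LD+12\delta)$. Since $1/\tau\le LD/\delta$, we have $\log(1/\alpha)\le C\ell$. After $Cd\ell$ cuts, the remaining volume is smaller than that of $(1-\alpha)x^*+\alpha\mathcal K_1$. Hence some point within $2\alpha D$ of $x^*$ has been removed.

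For the net point $p$ nearest to $p^*$, we have $\|u_p\|\le2LD+6\delta$ on $\mathcal K_1$. At the step that removes such a point, or at the step where the run stops,
$$\langle u_p(y_t),y_t-x^*\rangle\le2\alpha D\,(2LD+6\delta)=\tau\delta D.$$
Lemma 4.4 gives $\Delta(y_t)\le\delta D(1+4\rho^2/\tau)$.

Return the queried point with the smallest value of $g$ over all runs. Its error exceeds $\Delta(y_t)$ by at most $2D\|v\|\le6\delta D$. The runs use $Cd\ell(3/\rho)^d\le T/3$ queries when $C_2$ is large enough.

**Part (b).** If $d\ge\tau^{-2}$, use the baseline. Otherwise, let $\hat x$ minimize the average $\hat f$ of all $n$ losses over $B(0,D)$. Then
$$\Delta(\hat x)\le2D\|\nabla(\hat f-f)(0)\|+2\sup_{B(0,D)}|Z_0|.$$
The first term has expectation at most $2\delta D$.

For $x,x'\in B(0,D)$, integrate the gradient noise along the segment between them. This writes $Z_0(x)-Z_0(x')$ as an average of $n$ independent centered variables. Each has standard deviation at most $2\sigma\|x-x'\|$ and absolute value at most $2LD\|x-x'\|$.

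We use the following form of Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2). For $P$ averages of $n$ independent centered terms, with standard deviation at most $s$ and absolute value at most $b$, the expected largest absolute value is at most
$$C\Big(s\sqrt{\frac{\log(2P)}n}+\frac{b\log(2P)}n\Big).$$
Apply this to the edges at each level of the tree of nets $DV_k$ from Appendix D. Since $Z_0$ is continuous and $Z_0(0)=0$,
$$\mathbb E\sup_{B(0,D)}|Z_0|\le C\sum_{k\ge1}2^{-k}D\Big(\sigma\sqrt{\frac{kd}n}+\frac{LDkd}n\Big)\le C\delta D\sqrt d\,\Big(1+\frac{LD\sqrt d}{\sigma\sqrt n}\Big).$$
The last fraction is at most $\tau\sqrt d/2\le1/2$. Markov's inequality completes the proof. ∎
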